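# How Many Determinants Stabilize a Multiple Objective Optimal Partition?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cayton and Holzer showed that the optimal partition of a multiple objective linear program with continuous, time-dependent data stabilizes if every minor of the data eventually keeps its sign. We ask how many of these minors are needed when they may be selected after inspecting the data at an initial time. All programs are assumed to have full row rank and a nonempty efficient frontier.

For $n$ variables and one objective, $O(n^2)$ minors suffice. For $n$ variables and $n$ objectives, the worst-case number is $\varphi^n$ up to polynomial factors, where $\varphi$ is the golden ratio. Exponentially many are needed already for two objectives. For each odd $m\ge5$ we construct an economy with $m$ commodities and two kinds of labor that requires at least $2^{m-1}/\sqrt{2m}$ minors, which is within a polynomial factor of its number of techniques. The lower bounds use no complexity assumption. They apply to tests built from signs of minors.

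**Keywords:** Multiple objective linear program, asymptotic programming, optimal partition, lower bounds, computational economics

## 1 An Introduction to Guard Sets

A multiple objective linear program has the form

$$\min_x\{Cx : Ax=b,\ x\ge0\},$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $C\in\mathbb R^{q\times n}$, and $1\le m<n$. A feasible point is *efficient*, or pareto optimal, if, and only if, it minimizes $w^TCx$ for some weight $w>0$ [5]. The *optimal partition* is $(B^{\rm molp}|N^{\rm molp})$, where $B^{\rm molp}$ contains the indices of the variables that are positive at some efficient point, and $N^{\rm molp}$ contains the others. We call the data $M=(A,b,C)$ *admissible* if $A$ has rank $m$ and an efficient point exists.

Asymptotic programming, which goes back to Jeroslow [10], lets the data depend on time. The partition *stabilizes* if it is eventually constant. Hasfura-Buenaga, Holder, and Stuart [9] gave conditions for this when $q=1$. Cayton and Holzer [3] treated all $q$, and that work was continued in [4] by means of sign-solvable systems.

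The hypothesis in [3], called Assumption 1 there, concerns the square submatrices of

$$[\,A\ \ b\,]\qquad\text{and}\qquad\begin{bmatrix}A\\ C\end{bmatrix}.$$

We call their determinants the *minors* of $M$. A continuous minor *keeps its sign* if it has no zeros or is identically zero. Assumption 1 asks that, after some time, the data are continuous and every minor keeps its sign.

This is an exponentially long list of conditions. For a nondegenerate linear program most of them are irrelevant, since the $n+1$ minors that describe the optimal basis hold the partition in place. Our goal is to find out whether a similar saving is possible with several objectives.

A *path from* $M$ is a continuous family of admissible data $M(t)$, $t\ge0$, with $M(0)=M$. A set $\mathcal F$ of minors *guards* $M$ if the partition stabilizes on every path from $M$ on which all members of $\mathcal F$ keep their signs. Let $\Gamma(M)$ be the least size of such a set. Let $\Gamma(m,n,q)$ be the maximum of $\Gamma(M)$ over admissible data of the given dimensions. The set $\mathcal F$ may depend on $M$ in any way, so a lower bound on $\Gamma$ limits every weakening of Assumption 1 that discards minors on the basis of the initial data.

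We obtain lower bounds from the following structure. A family of paths from $M$ is *separated* if

1. some fixed index lies in $N^{\rm molp}$ at $M$ and, on each path, enters and leaves $B^{\rm molp}$ at arbitrarily late times, and
2. each minor keeps its sign on all but at most one of the paths.

A guard set must contain a different minor for each path. So a separated family of $K$ paths gives $\Gamma(M)\ge K$.

Assumption 1 is phrased in [3] through one matrix that has the two matrices above, the second transposed, as blocks. Each of its subdeterminants is zero or, up to sign, a product of at most two minors. Counting those subdeterminants instead weakens our lower bounds by at most a factor of two.

Guard sets resemble the certificates of kinetic data structures [1]. The closest lower bounds are those of Erickson and Seidel [7] and Erickson [6]. In fixed dimension $d$, Erickson shows that $\Omega(n^{\lceil d/2\rceil-1})$ determinant signs are needed to decide whether a convex hull is simplicial. Our first construction adapts his device of placing points on a polynomial curve and collapsing one simplex at a time. Our second uses repeated folding, an idea familiar from exponential examples in parametric programming [14] and Markov decision processes [13], and from the encoding of many bits in one parameter [17].

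NP-completeness is known for optimization over efficient sets [16] and for related one-parameter problems [2, 17]. Such results do not bound $\Gamma$, because a guard set need not be easy to find or to verify. We know of no earlier superpolynomial lower bound on the number of minors needed to hold an optimal partition.

Section 2 determines $\Gamma(m,n,n)$ up to polynomial factors. Section 3 gives the two-objective example within the economic model of [3]. Section 4 draws a consequence for algorithms.

## 2 The Main Result

In this section we show that the worst case is governed by

$$\Phi(m,n)=\binom{\lfloor (n+m)/2\rfloor}{m}.$$

We begin with the upper bounds, which rest on a standard form of the Farkas Lemma.

**Lemma 2.1.** *Let $L$ have full row rank and $p$ columns. Let $X$ be its row space or its kernel, let $Z\subseteq\{1,\dots,p\}$, and let $i\notin Z$. Consider the statement*

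$$\text{some } s\in X \text{ has } s\ge0,\ s_Z=0,\ s_i>0. \tag{1}$$

*There are at most $p$ maximal minors of $L$ such that (1) has the same truth value for every matrix of the same size on which these minors have the same signs.*

*Proof.* Statement (1) fails if, and only if, some $z\in X^\perp$ has $z_i>0$ and $z_j\ge0$ for all $j\notin Z$. Every vector in a subspace is a sum of vectors of minimal support whose nonzero entries agree with it in sign [15]. So the witness, $s$ or $z$, may be taken to have minimal support.

In the row space, such a vector is a multiple of a row of $L_J^{-1}L$ for some basis $J$. In the kernel, it is the linear dependence among the columns in some $J\cup\{j\}$. By Cramer's rule, its sign pattern is determined by at most $p$ maximal minors, including $\det L_J$. Any matrix with the same signs has a witness of the same kind. $\square$

Call a set $S\subseteq\{1,\dots,n\}$ *tight* if there are $w>0$ and $y$ such that $s=C^Tw-A^Ty\ge0$ and $s_S=0$. By complementary slackness, a feasible point is efficient if, and only if, its support is tight. The vectors $(s,w)$ form the row space of

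$$L=\begin{bmatrix}A&0\\ C&I\end{bmatrix},$$

and the maximal minors of $L$ are, up to sign, minors of $M$. Applying Lemma 2.1 once for each component of $w$, we see that $q(n+q)$ minors preserve the tightness or non-tightness of any given $S$.

**Lemma 2.2.** *If $q=1$, then $\Gamma(M)\le(n+1)(n+2)$.*

*Proof.* Let $(B|N)$ be the partition. There is an optimal pair with $x_B>0$ and $s_N>0$ [8]. Apply Lemma 2.1 to the kernel of $[A\ \ {-b}]$, with $Z=N$ and each $i\in B\cup\{n+1\}$. Apply it also to the row space of $L$, with $Z=B$ and each $i\in N\cup\{n+1\}$. These are $n+2$ applications, each using at most $n+1$ minors.

While these minors keep their signs, summing and scaling the witnesses gives a feasible $x$ with support $B$ and a dual slack with support $N$. So the partition is constant. $\square$

For general $q$ we handle degeneracy lexicographically. Fix a basis $J_0$ that is primal and dual feasible for some positive weight at $M$. The *perturbed program* has right-hand side $b+A_{J_0}(\delta,\delta^2,\dots,\delta^m)^T$, with $\delta>0$ sufficiently small. It is nondegenerate. Whether a basis $J$ is feasible for it depends only on the signs in the tableau $A_J^{-1}[A\ \ b]$. An *efficient basis* is a tight basis that is feasible for the perturbed program. Note that $J_0$ is one.

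**Lemma 2.3.** *If $M$ has $E$ efficient bases, then $\Gamma(M)\le2(n+q)^3E$. Furthermore, $E\le n\,\Phi(m,n)$.*

*Proof.* Let $\mathcal J$ be the set of efficient bases. Consider these bases together with their neighbors in the vertex-edge graph of the perturbed feasible region, at most $nE$ bases in all. For each of them, place in $\mathcal F$ the at most $n^2$ minors that give the signs of its tableau, including its own determinant. Add the minors that preserve its tightness or non-tightness. Do the same for the tightness of $J\cup\{j\}$, for all $J\in\mathcal J$ and $j\notin J$. Then

$$|\mathcal F|\le nE\,\bigl(n^2+2q(n+q)\bigr)\le2(n+q)^3E.$$

Suppose that these minors keep their signs on a path, and fix $t$. All the bases considered remain feasible for the perturbed program at time $t$. Take $J\in\mathcal J$ and $j\notin J$. If the edge on which $j$ enters was unbounded, it remains so. Otherwise its other end was a basis contained in $J\cup\{j\}$, which is still feasible and hence is still the other end.

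So the members of $\mathcal J$ have the same neighbors as before, and the same ones are tight. The efficient vertices of a multiple objective linear program induce a connected subgraph [5, 18]. Hence $\mathcal J$ is the set of all efficient bases at time $t$.

We claim that $B^{\rm molp}$ is the union of the supports of

- the basic solutions $x^J$ of the unperturbed program, for $J\in\mathcal J$, and
- the directions $r$ of those unbounded edges, given by $J\in\mathcal J$ and $j\notin J$, for which $J\cup\{j\}$ is tight.

The points $x^J$ and $x^J+r$ are efficient, which gives one inclusion. For the other, let $F$ be the optimal face for $c=C^Tw$, where $w>0$. It suffices to account for the vertices of $F$ and the extreme rays of its recession cone.

Let $v$ be a vertex of $F$. Adding $\kappa>0$ to the costs of the variables that vanish at $v$ makes $v$ the unique optimum. An optimal basis $J$ of the perturbed program with these costs then has $x^J=v$. One such basis occurs for a sequence $\kappa\to0$, and this basis is tight.

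The optimal face of the perturbed program for $c$ has the same recession cone as $F$. So each extreme ray of that cone is the direction of an optimal unbounded edge of the perturbed program, and this edge is on our list.

The claim follows. Since $\mathcal F$ fixes all of the listed supports, the partition is constant.

Finally, one extra inequality turns the perturbed region into an $(n-m)$-dimensional polytope with at most $n+1$ facets, without removing a vertex. Let $h=\lfloor(n+m)/2\rfloor\le n-1$. The Upper Bound Theorem [12] bounds the number of vertices by

$$2\binom{h+1}{m+1}=\frac{2(h+1)}{m+1}\,\Phi(m,n)\le n\,\Phi(m,n).\qquad\square$$

For admissible data, Lemma 2.3 recovers the stabilization theorem of [3] from a shorter list of minors. We now show that, in the worst case, this list can be shortened by no more than a polynomial factor.

**Lemma 2.4.** *Suppose that $2\le m<n$ and $\Phi(m,n)>n^2$. There are admissible data with $C=I_n$ that have a separated family of at least $\Phi(m,n)/n^2$ paths. On each path exactly one minor fails to keep its sign.*

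*Proof.* Let $k=m-1$. For nodes $\theta_1<\dots<\theta_{n-1}$, define the following vectors in $\mathbb R^m$:

$$a_i=(-1)^{n-1-i}(1,\theta_i,\dots,\theta_i^k)^T,\qquad v(\rho)=(0,\dots,0,1,\rho)^T.$$

For a $k$-subset $S$ of $\{1,\dots,n-1\}$, let $\rho_S=\sum_{i\in S}\theta_i$. The divided differences of the powers $1,\theta,\dots,\theta^k$ give

$$\sum_{i\in S}\lambda_ia_i=v(\rho_S),\qquad \lambda_i=\frac{(-1)^{n-1-i}}{\prod_{j\in S\setminus\{i\}}(\theta_i-\theta_j)}. \tag{2}$$

Call $S$ *alternating* if every $\lambda_i$ is positive. This holds if, and only if, the elements of $S$, in decreasing order, are $n-j-2p_j$ for $j=1,\dots,k$, where the $p_j$ are integers with

$$0\le p_1\le\dots\le p_k\le\lfloor(n-m)/2\rfloor.$$

The number of alternating sets is therefore

$$\binom{\lfloor(n+m)/2\rfloor-1}{m-1}\ge\frac mn\,\Phi(m,n).$$

The sums of their elements take at most $k\lfloor(n-m)/2\rfloor+1\le mn$ values. Hence some family $\mathcal S$ of at least $\Phi(m,n)/n^2$ alternating sets has a common sum $\gamma$. Since $|\mathcal S|>1$ and only one alternating set has the largest sum, $\gamma$ is not the largest sum.

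For $0<\eta<1/4$, put

$$a_n=-v(\gamma+\tfrac12),\qquad A=[a_1\ \cdots\ a_n],\qquad b=v(\gamma+\eta),\qquad C=I_n.$$

For $S\in\mathcal S$, the path belonging to $S$ is given by

$$\theta_i(t)=\begin{cases}i+u(t),&i\in S,\\ i,&i\notin S,\end{cases}\qquad u(t)=\frac{\eta\sin^2t}{k-\frac12}.$$

All these paths start at the same data. On the path of $S$, every $k$-set $S'$ has

$$\rho_{S'}=\sum_{i\in S'}i+|S\cap S'|\,u(t).$$

We have $(k-1)u(t)<\eta$ and $ku(t)\le2\eta<1/2$. Thus $\rho_{S'}$ never equals $\gamma+\frac12$, and it can lie in $[\gamma+\eta,\gamma+\frac12]$ only if $S'=S$.

The rank of $A$ is $m$. Another member of $\mathcal S$ has $\rho_{S'}<\gamma+\eta$, while the alternating set of largest sum has $\rho_{S'}>\gamma+\eta$. By (2), the program is feasible. Since $C=I_n$, it has efficient points, so the data are admissible for all $t$.

We next compute the partition. With $C=I_n$, every positive weight has a bounded optimal face. Every vertex $x$ is efficient, because a feasible $x'\le x$ has its support inside that of $x$ and so equals $x$. Hence $B^{\rm molp}$ is the union of the supports of the vertices.

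A vertex with $x_n>0$ has a basis $S'\cup\{n\}$. By (2), the basic solution is

$$x_n=\frac{\rho_{S'}-\gamma-\eta}{\gamma+\frac12-\rho_{S'}},\qquad x_i=(1+x_n)\lambda_i\quad(i\in S').$$

So $n\in B^{\rm molp}$ if, and only if, some alternating $S'$ has $\gamma+\eta<\rho_{S'}<\gamma+\frac12$. On the path of $S$ this says that $ku(t)>\eta$. It is false at $t=0$ and changes truth value forever.

It remains to examine the minors. Up to sign, the maximal minors of $[A\ \ b]$ are Vandermonde determinants of distinct nodes multiplied by one of

$$1,\qquad \tfrac12-\eta,\qquad \rho_{S'}-\gamma-\tfrac12,\qquad \rho_{S'}-\gamma-\eta.$$

Only $\det[A_S\ \ b]$ has a zero on the path of $S$.

To control the smaller minors, we replace $[A\ \ b]$ by $G[A\ \ b]$ for an invertible matrix $G$. This changes neither the program nor the zeros of the maximal minors. At $\eta=0$ and $\theta_i=i$, any $k$ or fewer columns of $[A\ \ b]$ are independent. Indeed, this is clear for node columns alone. Otherwise there are at most $k-1$ node columns, and they are independent in the top $k-1$ rows, where the independent columns $a_n$ and $b$ vanish.

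So, at this point, each minor of $G[A\ \ b]$ of order at most $k$ is a nonzero polynomial in $G$. Choose $G$ so that none of them vanishes. Then choose $\eta$ so small that none vanishes on any of the paths.

Since $C=I_n$, every remaining minor of the data is constant or is, up to sign, a minor of $GA$. Thus the only minor that fails to keep its sign on the path of $S$ is the one with the columns of $S$ and $b$. $\square$

The following theorem combines the bounds. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.5.** *For all $1\le m<n$ and $q\ge1$,*

$$\Gamma(m,n,q)\le2n(n+q)^3\,\Phi(m,n).$$

*If $\Phi(m,n)>n^2$, then*

$$n^{-2}\,\Phi(m,n)\ \le\ \Gamma(m,n,n)\ \le\ 16n^4\,\Phi(m,n).$$

*Consequently, $\max_m\Gamma(m,n,n)=\varphi^{\,n+O(\log n)}$, whereas $\max_m\Gamma(m,n,1)=O(n^2)$.*

*Proof.* The inequalities are Lemmas 2.3 and 2.4, since $\Phi(m,n)>n^2$ forces $m\ge2$. The claim for $q=1$ is Lemma 2.2.

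The sum $f(n)=\sum_{m=0}^n\Phi(m,n)$ counts the subsets of $\{1,\dots,n\}$ whose $j$th smallest element has the parity of $j$. Such a set either contains 1 or contains neither 1 nor 2. So $f(n)=f(n-1)+f(n-2)$, and $f(n)=\Theta(\varphi^n)$. The largest term lies between $f(n)/(n+1)$ and $f(n)$. For large $n$ it exceeds $n^2$, and hence occurs at some $2\le m<n$. $\square$

The example above uses as many objectives as variables. In the next section we show that two objectives already force exponential growth.

## 3 Economic Interpretations

In the model of [3, Section 3], which builds on [9, 11], processes turn commodities and several kinds of labor into commodities. The weights are wages, the dual variables are prices, and $B^{\rm molp}$ lists the processes that can be run for some choice of wages. Theorem 3.1 of [3] says that this list stabilizes under Assumption 1. We show that verifying this through minors can require attention to a number of them comparable to the number of techniques.

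We use a simple case of the model. The rate of profit is zero, there are two kinds of labor, and each process uses some labor and makes one unit of a single commodity. The columns of $A$ are the net outputs of the processes, the columns of $C$ are their labor inputs, and the demand is $b=(1,\dots,1)^T$. A *technique* is a choice of one process for each commodity. Everything below holds both for the constraints $Ax=b$ and for the constraints $Ax\ge b$ of [3], written with surplus variables.

A process is specified by its unit cost. This is a linear form in the wages $w_1,w_2$ and the prices $y_1,\dots,y_m$, and its nonnegative coefficients are the inputs. The *slack* of a process is its cost minus the price of its product. The coefficient vector of the slack is the corresponding column of $\left[\begin{smallmatrix}-A\\ C\end{smallmatrix}\right]$.

In our economy each commodity is made from labor and earlier commodities. For $w>0$, define the *equilibrium prices* recursively as the least unit costs. Every technique meets the demand exactly with positive intensities. By complementary slackness, a process is run in some optimal solution if, and only if, it is a cheapest process for its commodity at the equilibrium prices.

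Let $k\ge4$ be even, and let $m=k+1$. For a small $\varepsilon>0$, put

$$c_l=\varepsilon^{2^l-1},\qquad l=0,\dots,k+1.$$

Define the forms

$$P_1=w_2,\qquad Q_1=w_1,\qquad P_{l+1}=y_l+c_lw_1,\qquad Q_{l+1}=\tfrac12(P_l+Q_l)\qquad(1\le l\le k).$$

Commodity $l\le k$ has two processes, with costs $P_l$ and $Q_l$. For $l\le k+1$, let $D_l=(P_l-Q_l)/2$ and $g_l=D_l/c_l$. By induction, $\frac12(P_l+Q_l)=w_1+D_1+\dots+D_l$. It follows that, for $l\le k$,

$$w_2=w_1+2D_1,\qquad y_l=(1-c_l)w_1+D_1+\dots+D_l+2D_{l+1}, \tag{3}$$

$$P_l-y_l=c_lw_1+D_l-2D_{l+1},\qquad Q_l-y_l=c_lw_1-D_l-2D_{l+1}. \tag{4}$$

So $w_1,D_1,\dots,D_{k+1},y_{k+1}$ are coordinates on the $(k+3)$-dimensional space of wages and prices. At equilibrium with $w_1=1$, equation (4) gives the folding rule

$$2D_{l+1}=c_l-|D_l|\qquad(1\le l\le k). \tag{5}$$

For $\tau\in\{\pm1\}^k$, define $z_\tau$ by

$$w_1=1,\qquad D_{k+1}=0,\qquad D_l=\tau_l(c_l-2D_{l+1})\quad(l=k,\dots,1).$$

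We leave $y_{k+1}$ unspecified. As $\varepsilon\to0$, we have $g(z_\tau)\to(\tau,0)$ and $w_2\to1$. Hence, for small $\varepsilon$, the $2^k$ points $z_\tau$ have positive wages and are exactly the solutions of (5) with $D_{k+1}=0$. A single wage ratio thus encodes $k$ signs.

Call $\sigma\in\{\pm1\}^k$ *balanced* if its entries sum to zero. For balanced $\sigma$ and $u\in I=[0,1/(k-1)]$, let

$$h_{\sigma,u}=w_1+\sum_{l=1}^{k+1}g_l-u\sum_{l=1}^k\sigma_lg_l.$$

This form does not involve $y_{k+1}$, and at $u=0$ it does not depend on $\sigma$. Let $R=w_1+w_2+y_1+\dots+y_k$. The last commodity has five processes, with costs

$$R+\mu h_{\sigma,u},\quad R-\mu h_{\sigma,u},\quad R+\mu^2D_{k+1},\quad R-\mu^2D_{k+1},\quad R-\mu^4w_1. \tag{6}$$

Here $\mu>0$ is chosen after $\varepsilon$. For small $\mu$, all the coefficients of $w_1,w_2,y_1,\dots,y_k$ in (6) are positive. The path belonging to $\sigma$ is given by $u(t)=\sin^2t/(k-1)$. Only the first two processes in (6) change with time.

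The difficulty is to control all the minors, including those of infeasible bases. We say that a family of continuous functions $f_\sigma$ on $I$, indexed by the balanced $\sigma$, is *tame* if either

- every $f_\sigma$ is identically zero, or
- at most one $f_\sigma$ has a zero.

Let $\mathcal B$ be the following list of forms:

- the coordinates $w_1,w_2,y_1,\dots,y_{k+1}$,
- the $2k$ slacks in (4), and
- the forms $D_{k+1}$, $\ a=R-y_{k+1}$, and $\beta=y_1+\dots+y_{k+1}$.

**Lemma 3.1.** *For all sufficiently small $\varepsilon$, the determinant of any $k+3$ forms from $\mathcal B\cup\{h_{\sigma,u}\}$ is tame. Moreover, $h_{\sigma,0}(z_\tau)\ne0$ for all $\tau$, and $h_{\sigma,u}(z_\sigma)=0$ for some $u\in I$.*

*Proof.* A determinant that does not involve $h_{\sigma,u}$ is constant. Otherwise it consists of $h_{\sigma,u}$ and $k+2$ forms from $\mathcal B$. It then equals $\kappa\,h_{\sigma,u}(z)$, where $z\neq0$ is any common zero of the $k+2$ forms and $\kappa$ is a constant, possibly zero. We show that $z$ can be chosen so that one of the following holds:

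(i) $w_1(z)=0$ and $g(z)=0$;

(ii) $w_1(z)\to0$ and $g(z)$ tends to a unit vector $e_l$ as $\varepsilon\to0$;

(iii) $z=z_\tau$ for some $\tau$.

Let $\xi=(D_1,\dots,D_{k+1},y_{k+1})^T$. By (3) and (4), the $k+2$ equations for $z$ read

$$H\xi=w_1H'(c_0,\dots,c_k)^T,$$

where $H$ and $H'$ are integer matrices that do not depend on $\varepsilon$, and $H$ is square.

Suppose that $H$ is singular. Take $w_1=0$ and a fixed nonzero $\xi$ in its kernel. If every $D_l$ vanishes, we have (i). Otherwise let $D_l$ be the last nonzero one. Since $c_l/c_i\to0$ for $i<l$, dividing $z$ by $g_l(z)$ gives (ii).

Suppose that $H$ is nonsingular, and take $w_1=1$. Then

$$g_l=\sum_{i=0}^kr_{li}\,\varepsilon^{2^i-2^l},$$

where the $r_{li}$ do not depend on $\varepsilon$. If $g_l$ is unbounded, it has exact order $\varepsilon^{-(2^l-2^i)}$ for some $i<l$. The integers $2^l-2^i$ with $i<l$ are all different. So, if any $g_l$ is unbounded, one of them dominates $w_1$ and all the others. Dividing by it gives (ii).

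The remaining case is that $w_1=1$ and every $g_l$ is bounded. Then every $D_l$ tends to 0. We count the forms of $\mathcal B$ that can vanish at $z$.

- By (3), $w_1,w_2,y_1,\dots,y_k$ all tend to 1, so none of them vanishes.
- The forms $y_{k+1}$, $a$, and $\beta$ vanish only if $y_{k+1}$ tends to $0$, $k+2$, and $-k$, respectively. So at most one of them vanishes.
- The two slacks of commodity $l$ cannot both vanish, since that would make $g_{l+1}=c_l/(2c_{l+1})$ unbounded.

To reach $k+2$ forms, we must therefore have $D_{k+1}=0$ and one vanishing slack for each $l\le k$. This is (iii).

We now evaluate $h_{\sigma,u}(z)$. In case (i) it is identically zero. In case (ii) its limit is $1-u\sigma_l$ or $1$, which is at least $2/3$. In case (iii) its limit is

$$1+\sum_l\tau_l-u\,\sigma^T\tau. \tag{7}$$

The number $1+\sum_l\tau_l$ is odd. If $\tau\ne\pm\sigma$, then $|\sigma^T\tau|\le k-2$, so (7) has absolute value at least $1/(k-1)$ on $I$. If $\tau=-\sigma$, then (7) equals $1+uk\ge1$. If $\tau=\sigma$, then (7) equals $1-uk$, which runs from $1$ to $-1/(k-1)$.

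The convergence is uniform in $u$, and there are finitely many choices of forms and signs. All the assertions follow for small $\varepsilon$. $\square$

Fix such an $\varepsilon$. The powers of $\mu$ in (6) let us pass from $\mathcal B$ to the economy itself.

**Lemma 3.2.** *For all sufficiently small $\mu$, the $\binom{k}{k/2}$ paths form a separated family.*

*Proof.* Take any minor, and adjoin the coordinate form of each wage or price whose row it omits. This shows that the minor is, up to sign, a determinant of $k+3$ forms chosen from the process slacks, the coordinates, and $\beta$. Here $\beta$ represents the column $b$, and surplus columns are coordinate forms. All these forms lie in $\mathcal B$, except for the five slacks

$$a\pm\mu h_{\sigma,u},\qquad a\pm\mu^2D_{k+1},\qquad a-\mu^4w_1.$$

Expand the determinant by multilinearity. Terms with a repeated form vanish. In the other terms, the exponent of $\mu$ determines which of $h_{\sigma,u}$, $D_{k+1}$, and $w_1$ were selected, since the subsets of $\{1,2,4\}$ have different sums. It therefore also determines whether $a$ was selected.

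So the coefficient of each power of $\mu$ is a fixed integer multiple of one determinant covered by Lemma 3.1, and is tame. If all the coefficients are identically zero, so is the minor. Otherwise let $f$ be the lowest coefficient that is not identically zero. For all but at most one $\sigma$, $|f_\sigma|$ is bounded away from zero on $I$. For these $\sigma$, the minor has no zero on $I$ once $\mu$ is small. There are finitely many minors, so one $\mu$ gives property 2 of a separated family.

For property 1, consider the fifth process in (6). With $w_1=1$, it is a cheapest process if, and only if,

$$|h_{\sigma,u}|\le\mu^3\qquad\text{and}\qquad|D_{k+1}|\le\mu^2. \tag{8}$$

The solutions of (5) with $|D_{k+1}|\le1$ form a compact set. On this set $D_{k+1}$ vanishes only at the points $z_\tau$, where $h_{\sigma,0}$ does not vanish. Hence, for small $\mu$, no wages satisfy (8) at $u=0$.

On the other hand, (8) holds strictly at $z_\sigma$ for the value of $u$ supplied by Lemma 3.1. Each path returns to both values of $u$ at arbitrarily late times. $\square$

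**Theorem 3.3.** *Let $m\ge5$ be odd. Consider admissible single-production economies with $m$ commodities, positive demand, two kinds of labor, two processes for each of the first $m-1$ commodities, and five processes for the last. Every such economy has $\Gamma(M)=O(m^32^m)$, and one of them has*

$$\Gamma(M)\ \ge\ \binom{m-1}{(m-1)/2}\ \ge\ \frac{2^{m-1}}{\sqrt{2m}}.$$

*The lower bound holds even if only two processes may change with time. In particular, for $n=2m+3$,*

$$\Gamma(m,n,2)=\Omega\bigl(2^{n/2}/\sqrt n\bigr).$$

*Proof.* The lower bound is Lemma 3.2, together with $\binom{k}{k/2}\ge2^k/\sqrt{2k}$. Without surplus variables, the program has $2k+5=2m+3$ variables.

For the upper bound, positive demand forces every feasible basis of the perturbed program to contain a process for each commodity. So each efficient basis is one of the $5\cdot2^{m-1}$ techniques, and Lemma 2.3 applies. $\square$

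With one kind of labor, Lemma 2.2 guards an economy of this size with $O(m^2)$ minors. A second kind of labor raises the worst case to $2^{m+O(\log m)}$.

## 4 Query Complexity Results

The examples also limit algorithms for a program that does not vary with time. A *sign algorithm* learns about the data only by asking for the signs of minors. It may choose its questions adaptively and at random, and it may compute without limit between them. The signs in a simplex tableau and the outcomes of the primal ratio test are information of this kind.

The following is the block sensitivity argument of Nisan [19], applied to our paths.

**Theorem 4.1.** *Suppose that a sign algorithm decides whether a given index is in $B^{\rm molp}$, with error probability at most $1/3$ on all admissible data of given dimensions. On some input, its expected number of questions is at least*

1. *$\Phi(m,n)/(3n^2)$, if $q=n$ and $\Phi(m,n)>n^2$;*
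2. *$2^{m-1}/(3\sqrt{2m})$, if $q=2$, $m\ge5$ is odd, and $n=2m+3$.*

*Proof.* Take a separated family of $K$ paths from $M$. On path $i$, choose data $M_i$ at which the distinguished index lies in $B^{\rm molp}$. Let $\mathcal F_i$ be the set of minors whose signs differ between $M$ and $M_i$. These sets are pairwise disjoint.

Run the algorithm on $M$ and on $M_i$ with the same random choices. The outputs differ with probability at least $1/3$. They can differ only if the run on $M$ asks about a member of $\mathcal F_i$. Summing over $i$, the expected number of questions on $M$ is at least $K/3$. Lemmas 2.4 and 3.2 supply the values of $K$. $\square$

This theorem does not apply to algorithms that use the magnitudes of the minors. For instance, knowing the initial data numerically, one can preserve the partition of the example in Lemma 2.4 by confining the data $A$ and $b$ to a small ball while $C$ stays fixed. Assumption 1 places no such restriction on the motion of the data.

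## 5 Conclusion

We have measured how far the determinant hypothesis of [3] can be reduced by selecting minors from the initial data. With one objective, quadratically many suffice. With $n$ objectives and $n$ variables, the worst case is $\varphi^n$ up to polynomial factors. Exponentially many are needed even for a single-production economy with two kinds of labor, and there our bound matches the number of techniques up to a polynomial factor.

For general two-objective programs, we have shown only that the best exponential base lies between $\sqrt2$ and $\varphi$. By Lemma 2.3, a base larger than $\sqrt2$ would require two-objective programs with correspondingly more efficient bases.
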